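# A Short Proof of Kůrková's Theorem on Networks with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kůrková (1992) bounded the size of a network with two hidden layers and an arbitrary sigmoidal activation that uniformly approximates a whole class of continuous functions when only its output weights vary. We prove her bound by writing down one network and checking three elementary properties of it. Both hidden layers come out smaller than hers. One hypothesis of the theorem was printed without a normalizing factor. We restore the factor and show that the statement is false without it for some functions of small norm.*

**Keywords**—Two hidden layers, Sigmoidal activation, Uniform approximation, Modulus of continuity, Shifted grids, Hamming distance.

## 1. INTRODUCTION

For threshold units, it is easy to see why two hidden layers can approximate a continuous function. The first layer compares the coordinates of the input with the lines of a grid, the second recognizes the cell containing the input, and the output unit returns a value of the function on that cell (Blum & Li, 1991). A general sigmoidal function is harder to use. However steep we make it, there remains a transition interval on which we know only that its values lie between 0 and 1, and a uniform estimate must cover the inputs that fall there.

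Kůrková (1992, Theorem 2) overcame this by adapting Kolmogorov's construction of superpositions. Her theorem allows every sigmoidal function, even a discontinuous or nonmonotone one. It measures the error in the supremum norm, gives explicit sizes for both layers, and uses the same hidden units for a whole class of functions.

The later elementary arguments known to us give only part of this. Ito (1994), according to his abstract, improves her estimates when the activation is the Heaviside function or the error is measured in $L^p$. Lin (2018) has a short uniform estimate with sampled values as output weights, but uses Heaviside units in the first layer. Monico (2024), with three hidden layers, and Sung (2026), with two, treat continuous monotone sigmoids by separation and compactness arguments, and their theorems do not bound the numbers of units.

Here we show that the argument for threshold units needs only two additions to yield the whole theorem. We recognize cells by a Hamming distance, so that an input in a transition interval can lose its cell but cannot select two cells or a distant one. We then average over shifted grids, at most $n$ of which can lose a given input in dimension $n$.

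Section 2 fixes the terminology. Section 3 states the results and relates the method to earlier work. The proofs, which use no outside results, are in Section 4.

## 2. PRELIMINARIES

Let $I=[0,1]$, and let $\|\cdot\|$ be the supremum norm on $I^n$. The **modulus of continuity** of $g\in C(I^n)$ is

$$\omega_g(\delta)=\sup\{|g(x)-g(x')| : x,x'\in I^n,\ |x_p-x'_p|<\delta \text{ for } p=1,\dots,n\}.$$

A function $\sigma:\mathbb R\to I$ is **sigmoidal** if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Nothing else is assumed about it. We write $S(\sigma)$ for the linear span of the functions $t\mapsto\sigma(bt+c)$.

A **unit** applies $\sigma$ to an affine function of its inputs. In a **network with two hidden layers**, the units of the first layer receive $x_1,\dots,x_n$, and those of the second receive the outputs of the first. The network computes a linear combination of the outputs of the second layer, whose coefficients are the **output weights**. Either layer can be enlarged, without changing the function computed, by adding units with zero outgoing weights.

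## 3. MAIN RESULTS

Kolmogorov (1957) represented every continuous function on $I^n$ as a sum of terms $\phi(\sum_p\psi_p(x_p))$. His proof rests on three devices: shifted families of boxes such that each point is missed by at most $n$ families, inner functions that send different boxes into disjoint intervals, and an iteration that removes the remaining error. Kůrková carried out all three with functions from $S(\sigma)$. She used a lemma on staircase functions and weights independent over the integers, and read her estimate off the first step of the iteration.

Only the first device is needed. Each unit of the second layer has its own incoming weights, so the boxes do not have to be arranged along a common line. This removes the independent weights, the separation estimates, the staircase lemma and the induction, and gives the following inequality.

**THEOREM 1.** *Let $\sigma$ be sigmoidal, let $n,m,r$ be positive integers, and let $\gamma>0$. Put $G=\{0,\dots,m\}^n$. There are a first hidden layer of $nmr$ units and a second hidden layer of $r(m+1)^n$ units, the latter with outputs $h_{qk}$ $(0\le q<r,\ k\in G)$, such that for every $g\in C(I^n)$ the function*

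$$Tg=\frac1r\sum_{q=0}^{r-1}\sum_{k\in G}g(k/m)\,h_{qk}$$

*satisfies*

$$\|g-Tg\|\le\omega_g(1/m)+\Big(\frac nr+\gamma\Big)\|g\|.\tag{1}$$

The choice $r=m$ gives Kůrková's theorem.

**THEOREM 2.** *Let $\sigma$ be sigmoidal, $n\ge2$, $m\ge 2n+1$, $\epsilon>0$, and let $f\in C(I^n)$ be nonzero. Suppose that for some $v>0$*

$$\frac{n}{m-n}+v<\frac{\epsilon}{\|f\|}\tag{2}$$

*and*

$$\omega_f(1/m)<v\,\|f\|\,\frac{m-n}{2m-3n}.\tag{3}$$

*Then one can fix two hidden layers, of $nm(m+1)$ and $m^2(m+1)^n$ units, so that every $g\in C(I^n)$ with $\|g\|\le\|f\|$ and $\omega_g\le\omega_f$ is approximated with uniform error less than $\epsilon$ by choosing the output weights alone. In fact, $nm^2$ and $m(m+1)^n$ units suffice.*

In Kůrková (1992), condition (3) is printed without the factor $\|f\|$:

$$\omega_f(1/m)<v\,\frac{m-n}{2m-3n}.\tag{3'}$$

For $\|f\|\ge1$, condition (3′) implies (3), so Theorem 2 contains the printed statement. For general $f$, condition (3) is the one her proof uses. That proof requires the oscillation of $f$ on a box to be less than $\delta\|f\|/2$, and it defines a contraction factor that equals $n/(m-n)+v$ exactly when $\delta/2=v(m-n)/(2m-3n)$. The omission cannot be repaired by a different proof.

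**PROPOSITION.** *With (3′) in place of (3), Theorem 2 is false for every $\sigma$, every $n\ge2$ and every $m\ge2n+1$.*

Kůrková's qualitative result (her Theorem 1) also follows, without an appeal to Kolmogorov's theorem. By formulas (5)–(7) below, each summand of $Tg$ has the form $\phi(\sum_p\psi_p(x_p))$ with $\phi,\psi_p\in S(\sigma)$. The right side of (1) tends to $0$ as $r=m\to\infty$ and $\gamma\to0$.

The ingredients of our proof have earlier sources. One second-layer unit per cell is used by Blum and Li (1991) and Lin (2018); see also Chui, Li, and Mhaskar (1994). That the Hamming distance to a fixed word is an affine function of the input underlies the Hamming net described by Lippmann (1987). The shifted grids are Kolmogorov's, and the use of many of them to make the error small in one step is Kůrková's. For ReLU networks, transition regions are commonly removed by a median of shifted copies (Lu, Shen, Yang, & Zhang, 2021; Hong & Kratsios, 2024; Nagler, 2026). A median takes further layers, whereas our mean is formed by the output unit. What we contribute is the combination of these ingredients in the lemma below.

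## 4. MATHEMATICAL PROOFS

We first define the network of Theorem 1. Choose $\eta>0$ with

$$nm\eta\le\tfrac14\qquad\text{and}\qquad\big(1+(m+1)^n\big)\eta\le\gamma .$$

For sufficiently large $K$, the function $\tau(t)=\sigma(K(2t-1))$, whose values lie in $I$, satisfies

$$\tau(t)\le\eta\ \text{ for } t\le0,\qquad \tau(t)\ge1-\eta\ \text{ for } t\ge1.\tag{4}$$

The first layer consists of the $nmr$ units

$$y_{qpj}(x)=\tau(rmx_p-rj-q),\qquad 0\le q<r,\quad 1\le p\le n,\quad 0\le j<m.\tag{5}$$

For $0\le q<r$ and $k\in G$ put

$$d_{qk}=\sum_{p=1}^n\Big(\sum_{0\le j<k_p}(1-y_{qpj})+\sum_{k_p\le j<m}y_{qpj}\Big).\tag{6}$$

This is an affine function of the outputs of the first layer. So we may take as the second layer the $r(m+1)^n$ units

$$h_{qk}=\tau(2-4d_{qk}).\tag{7}$$

Informally, $q$ numbers the shifted grids, the units (5) write the coordinates of $x$ in unary notation, and $d_{qk}$ is the Hamming distance from this record to the unary code of $k$.

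Fix $x\in I^n$, and call a pair $(q,k)$ **active** if $d_{qk}(x)<1/2$. By (4), every inactive pair has $h_{qk}(x)\le\eta$.

**LEMMA.**

(a) *For each $q$, at most one pair $(q,k)$ is active.*

(b) *If $(q,k)$ is active, then $|x_p-k_p/m|<1/m$ for all $p$.*

(c) *For all but at most $n$ values of $q$, there is an active pair $(q,k)$ with $h_{qk}(x)\ge1-\eta$.*

*Proof.* Note that (6) is a sum of $nm$ nonnegative terms.

(a) Let $k\ne l$, say $k_p<l_p$, and put $j=k_p$. Then $d_{qk}$ contains the term $y_{qpj}$, and $d_{ql}$ contains the term $1-y_{qpj}$. Hence $d_{qk}+d_{ql}\ge1$.

(b) If $mx_p\ge k_p+1$, put $j=k_p$. Then $j<m$, and the argument of $\tau$ in (5) is at least $r-q\ge1$. So the term $y_{qpj}(x)$ of $d_{qk}(x)$ is at least $1-\eta$. If $mx_p\le k_p-1$, put $j=k_p-1$. Then $j\ge0$, and the argument is at most $-q\le0$. So the term $1-y_{qpj}(x)$ is at least $1-\eta$. In both cases $d_{qk}(x)\ge1-\eta>1/2$.

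(c) The argument $rmx_p-rj-q$ can lie in $(0,1)$ only if $q$ is the remainder of $\lfloor rmx_p\rfloor$ modulo $r$. Exclude these remainders for $p=1,\dots,n$, and take any other $q$. For each $p$, the arguments decrease with $j$, and each is either at least $1$ or at most $0$. Let $k_p$ be the number of those that are at least $1$. By (4), every term of $d_{qk}(x)$ is then at most $\eta$. Thus $d_{qk}(x)\le nm\eta\le1/4$, and $h_{qk}(x)\ge1-\eta$. ∎

*Proof of Theorem 1.* Fix $x\in I^n$ and put $w=\frac1r\sum_{\text{active}}h_{qk}(x)$. Part (a) of the lemma gives $w\le1$, and part (c) gives $w\ge(1-n/r)(1-\eta)\ge1-n/r-\eta$. Now

$$g(x)-Tg(x)=(1-w)\,g(x)+\frac1r\sum_{\text{active}}\big(g(x)-g(k/m)\big)h_{qk}(x)-\frac1r\sum_{\text{inactive}}g(k/m)\,h_{qk}(x).$$

In absolute value, the first term is at most $(n/r+\eta)\|g\|$. The second is at most $w\,\omega_g(1/m)\le\omega_g(1/m)$, by part (b). The third is at most $(m+1)^n\eta\|g\|$. By the choice of $\eta$, adding these bounds gives (1). ∎

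*Proof of Theorem 2.* Apply Theorem 1 with $r=m$ and $\gamma=n/(m-n)-n/m>0$. The hidden layers have $nm^2$ and $m(m+1)^n$ units and depend only on $\sigma$, $n$ and $m$. Since $m>2n$, we have $0<m-n<2m-3n$, so (3) gives $\omega_f(1/m)<v\|f\|$. If $\|g\|\le\|f\|$ and $\omega_g\le\omega_f$, then by (1) and (2)

$$\|g-Tg\|\le\omega_f(1/m)+\frac{n}{m-n}\|f\|<\Big(v+\frac n{m-n}\Big)\|f\|<\epsilon.$$

Units with zero outgoing weights bring the layers up to the sizes $nm(m+1)$ and $m^2(m+1)^n$. ∎

The remaining argument concerns only the missing factor. It is the standard lower bound for the width of a function class by prescribed signs (see Pinkus, 1985).

*Proof of the Proposition.* Put $N=m^2(m+1)^n$. Since $n/(m-n)<1$, we can choose positive numbers $v$, $a$, $\epsilon$, in this order, so that

$$\frac n{m-n}+v<\frac\epsilon a<1\qquad\text{and}\qquad 2a<v\,\frac{m-n}{2m-3n}.$$

For signs $s=(s_0,\dots,s_N)\in\{-1,1\}^{N+1}$, let $g_s$ depend only on $x_1$, equal $as_i$ at $x_1=i/N$, and be affine between these points. Let $f$ be the function $g_s$ with alternating signs. For every $s$ and every $\delta>0$,

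$$\|g_s\|=a=\|f\|\qquad\text{and}\qquad\omega_{g_s}(\delta)\le\min(2aN\delta,\,2a)=\omega_f(\delta).$$

In particular, $f$ satisfies (2) and (3′).

Fix any hidden layers with at most $N$ units in the second. The functions obtained by varying the output weights form a linear space $V$ of dimension at most $N$. Put $z_i=(i/N,0,\dots,0)$ for $i=0,\dots,N$. As these are $N+1$ points, there are reals $\lambda_i$ with $\sum_i|\lambda_i|=1$ and $\sum_i\lambda_ih(z_i)=0$ for all $h\in V$. Choose $s$ with $s_i\lambda_i=|\lambda_i|$ for all $i$. Then every $h\in V$ satisfies

$$\|g_s-h\|\ge\sum_{i=0}^N\lambda_i\big(g_s(z_i)-h(z_i)\big)=a>\epsilon.\qquad∎$$

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I^n$ | the cube $[0,1]^n$ |
| $C(I^n)$ | continuous real functions on $I^n$ |
| $\lVert g\rVert$, $\omega_g$ | supremum norm and modulus of continuity of $g$ |
| $\sigma$, $\tau$ | the activation and its rescaling in (4) |
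| $S(\sigma)$ | span of the functions $\sigma(bt+c)$ |
| $G$ | the index set $\{0,\dots,m\}^n$ of the sample points $k/m$ |
| $r$ | number of shifted grids |
| $y_{qpj}$, $h_{qk}$ | outputs of the first and second hidden layers |
| $d_{qk}$ | Hamming distance to the unary code of $k$ in grid $q$ |
| $Tg$ | the network function approximating $g$ |
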